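\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Fix}{\mathcal{S}^\star}
\newcommand{\Pri}{\mathcal{A}^\star}
\newcommand{\Dual}{\mathcal{P}^\star}
\newcommand{\tp}{\mathsf{T}}

\title{Primal-Dual Equipartition and the Tight Linear Convergence Rate of ADMM}
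\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error bound with constant $S$ implies that ADMM converges linearly, but it
only places the number of iterations needed to halve the error between order
$S$ and order $S^2$. This paper proves an equipartition law that narrows the
gap. On every convex problem, the accumulated squared primal error equals the
accumulated squared dual error, up to $O(S)$ times the initial squared error.
The law needs no smoothness, strong convexity, rank condition or uniqueness of
solutions, and it is false for general monotone operators. Consequently, the
halving time has the order of $S$ plus the convergence time of the
\emph{faster} of the primal and dual variables, so only one of them has to be
controlled. For decentralized optimization with smooth convex local costs whose
sum grows quadratically, this determines the worst-case rate, given the total
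smoothness, on every weighted hybrid graph and for every penalty. It also shows
that betweenness weights give a rate that depends on the network only through
its diameter, and that a length-weighted variant is optimal on every network up
to logarithmic factors.
\end{abstract}

\section{Introduction}

In decentralized optimization, the nodes of a network minimize a sum of private
costs by exchanging messages with their neighbors. The alternating direction
method of multipliers (ADMM) is a standard solver for this task. Its speed
depends on the penalty, on how the nodes are grouped, and on the weights of the
links. Comparing these choices requires a rate that is accurate from below as
well as from above.

The usual way to obtain a linear rate is to show that each iteration removes a
fixed fraction of the error. The error has a primal part and a dual part, so
such an argument is only as good as the part that is harder to control. This is
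adequate when one cost is smooth and strongly convex and its constraint matrix
has full row rank~\cite{giselsson}. In many other problems, including most
problems on networks, an iteration acts directly on only one of the two parts.

This paper shows that one part is enough. Whenever ADMM takes much longer than
its error bound requires, its error is split evenly, on average over time,
between the primal and the dual variables. The reason is that both operators
are subdifferentials. Monotonicity alone does not force this balance.

\subsection{Related works}

\textbf{ADMM.}
Linear rates under smoothness and strong convexity are given
in~\cite{giselsson,davis}. With a strongly convex cost, linear convergence is
characterized in~\cite{zamani} by a Polyak-{\L}ojasiewicz inequality for the
dual. For networks, \cite{shi,makhdoumi,ling} give upper bounds when the local
costs are strongly convex, \cite{iutzeler} expresses the asymptotic rate as a
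spectral radius, and \cite{franca} finds a square-root speedup over gradient
descent on a quadratic consensus problem.

Our starting point is the work of Ma, Li and Giannakis~\cite{source} on a
weighted version of hybrid ADMM~\cite{hybrid}. They seek to replace the rank
condition of~\cite{giselsson} by strong convexity of the dual on a subspace,
and they obtain tightness when all nodes form one group. They also propose
betweenness centrality as a heuristic for the weights, and leave open how
weights compare with groups. Their proof uses the reflected proximal operator
of $\nu\mapsto f^*(-A^\tp\nu)$ as a contraction. That operator commutes with
translations along the null space of $A^\tp$, so it is not a contraction
without full row rank, and we do not rely on their bound.

\textbf{Douglas-Rachford splitting.}
ADMM is an instance of Douglas-Rachford splitting (DRS)~\cite{eckstein}. Under
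an error bound with constant $S$, the squared error of DRS contracts by
$1-1/S^2$ per iteration~\cite{aspelmeier,pena}; see~\cite{vantreek,ding} for
recent work along this route. Two subspaces show that $S^2$ cannot be improved
in general~\cite{friedrichs}. Better dependence on such regularity constants
has been obtained by changing the algorithm, through averaging and
restarts~\cite{applegate,fercoq}. Here the algorithm is left unchanged.

Equipartition of energy is classical for linear wave
equations~\cite{goldstein}. We know of no earlier version for nonlinear,
nonsmooth splitting methods. Our proof borrows the Douglas-Rachford
envelope~\cite{patrinos}, the use of convexity at every time lag from Zames and
Falb~\cite{zames}, the transportation formula for monotone
operators~\cite{burachik}, and the standard estimate for projections of
Fej\'er monotone sequences~\cite{bauschke}.

\subsection{Contributions}
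\begin{enumerate}
\item We prove the equipartition law for all convex problems with an error
bound (Theorem~\ref{th:equi}). Its error term has optimal order.
\item We deduce a two-sided formula for the convergence time of each individual
problem, and a criterion that involves only the primal or only the dual error
(Theorem~\ref{th:rate}).
\item We bound the rate of weighted hybrid ADMM from both sides without strong
convexity of any local cost (Theorem~\ref{th:net}). For a given total
smoothness, the bounds match on every graph (Corollary~\ref{co:match}).
\item We solve the joint design of groups, weights and penalty up to
logarithmic factors (Theorem~\ref{th:design}).
\end{enumerate}

\subsection{Notation}
All spaces are Euclidean. The projection onto a closed convex set $\mathcal C$
is $\Pi_{\mathcal C}$, and its indicator function is $\iota_{\mathcal C}$. A
relaxation parameter $\theta\in(0,1)$ is fixed, and
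$\vartheta=4\theta(1-\theta)$. The symbols $O(\cdot)$, $\lesssim$, $\gtrsim$
and $\asymp$ hide positive constants that depend on $\theta$ only.

\section{Problem formulation}

\subsection{Problem statement}
A network of $n\ge2$ nodes minimizes $F=\sum_{i=1}^n f_i$ over $\mathbb R^N$.
The following assumption is used for the results on networks only.

\begin{assumption}\label{as:cost}
Each $f_i$ is convex with a $\beta_i$-Lipschitz gradient, $\beta_i>0$. The sum
$F$ attains its minimum and has quadratic growth with constant
$\mu\in(0,\sum_i\beta_i]$, that is,
$F(x)-\min F\ge\frac\mu2\dist(x,\argmin F)^2$ for all $x$.
\end{assumption}

Least squares with few samples per node is a typical case in which no $f_i$ is
strongly convex.

\subsection{Hybrid communication graph}
Following~\cite{source}, the nodes are arranged in groups $\mathcal E_j$, and
node $i\in\mathcal E_j$ is linked to group $j$ with weight $w_{ij}>0$. Any two
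nodes are joined by a chain of overlapping groups. With a copy $x_i$ for each
node and $z_j$ for each group, the problem becomes
\begin{equation}\label{eq:problem}
\min_{x,z}\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad Ax=Bz,
\end{equation}
where $(Ax)_{ij}=\sqrt{w_{ij}}\,x_i$ and $(Bz)_{ij}=\sqrt{w_{ij}}\,z_j$. Let
$\U$ and $\V$ be the ranges of $A$ and $B$. The degrees are
$d_i=\sum_jw_{ij}$, and $W=\sum_id_i$. The Laplacian
$L=A^\tp\Pi_{\V^\perp}A$ satisfies
\begin{equation}\label{eq:lap}
x^\tp Lx=\sum_j\min_c\sum_{i\in\mathcal E_j}w_{ij}\|x_i-c\|^2 .
\end{equation}
It treats the $N$ coordinates alike, so we identify it with an $n\times n$
matrix, whose null space consists of the constants. For a positive vector
$m\in\mathbb R^n$, define
\begin{equation*}
\Var_m(v)=\min_c\sum_im_i\|v_i-c\|^2,\quad
\Lambda(m)=\max_{v}\frac{\Var_m(v)}{v^\tp Lv},
\end{equation*}
where $v$ is nonconstant. Scalar and vector entries $v_i$ give the same
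maximum. In particular, $\chi=\Lambda(d)\ge1$ is the inverse spectral gap of
the normalized Laplacian. The largest effective resistance is
$\varrho=\max_{i,j,v}(v_i-v_j)^2/v^\tp Lv$.

\section{Hybrid ADMM over weighted graphs}

With penalty $\gamma>0$ and $B^\tp\nu^0=0$, ADMM for~\eqref{eq:problem} is
\begin{align*}
x^{k+1}&=\argmin_x f(x)+\tfrac\gamma2\|Ax-Bz^k+\nu^k/\gamma\|^2,\\
Bz^{k+1}&=\Pi_\V Ax^{k+1},\qquad
\nu^{k+1}=\nu^k+\gamma\Pi_{\V^\perp}Ax^{k+1}.
\end{align*}

We analyze it in the form of DRS. Given closed, convex and proper functions
$\varphi,\psi$ and a point $s$, put
\begin{equation}\label{eq:vars}
\begin{gathered}
a=\prox_\varphi s,\qquad p=s-a,\qquad u=a-p,\\
b=\prox_\psi u,\qquad q=u-b,\qquad r=a-b=p+q.
\end{gathered}
\end{equation}
Then $p\in\partial\varphi(a)$ and $q\in\partial\psi(b)$. We call $a$ the primal
variable, $p$ the dual variable and $r=r(s)$ the residual. A prime or subscript
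on $s$ is inherited by all six variables. DRS is the iteration
\begin{equation}\label{eq:drs}
s_{k+1}=s_k-2\theta r_k ,
\end{equation}
with the step size absorbed into $\varphi$ and $\psi$. The known equivalence
with ADMM takes the following form.

\begin{proposition}\label{pr:equiv}
Let $\varphi(Ax)=f(x)/\gamma$, with $\varphi=+\infty$ outside $\U$, and let
$\psi=\iota_\V$. Then
\begin{equation}\label{eq:resnet}
r=\Pi_{\V^\perp}a+\Pi_\V p,
\end{equation}
and $s_k=Bz^k-\nu^k/\gamma$ follows~\eqref{eq:drs} with $\theta=1/2$ and
$a_k=Ax^{k+1}$.
\end{proposition}
\begin{IEEEproof}
The matrix $A$ is injective, so $\varphi$ is well defined. Since
$b=\Pi_\V(a-p)$, we get~\eqref{eq:resnet}. The $x$-update says that
$Ax^{k+1}=\prox_\varphi s_k$. As $\nu^k\in\V^\perp$, both $s_{k+1}$ and
$s_k-r_k$ equal $\Pi_\V a_k-\Pi_{\V^\perp}a_k-\nu^k/\gamma$.
\end{IEEEproof}

Other values of $\theta$ give relaxed ADMM.

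\section{Convergence analysis}

We first treat arbitrary convex $\varphi$ and $\psi$, and return to networks in
Section~\ref{sec:net}.

\subsection{Preliminaries}

\begin{assumption}\label{as:convex}
The functions $\varphi$ and $\psi$ are closed, convex and proper, and
$\Fix=\{s:r(s)=0\}$ is nonempty.
\end{assumption}

Let $\Pri$ be the set of minimizers of $\varphi+\psi$, and $\Dual$ that of the
dual objective $\varphi^*(p)+\psi^*(-p)$. By Fenchel duality,
$\Fix=\Pri+\Dual$, and the fixed point $a^\star+p^\star$ has primal variable
$a^\star$ and dual variable $p^\star$~\cite[Proposition~1]{pena}. The set
$\Fix$ is closed and convex, and we write $\Pi=\Pi_{\Fix}$. The total, primal
and dual errors are
\begin{equation*}
\delta=\dist(s,\Fix),\quad e_{\rm p}=\dist(a,\Pri),\quad
e_{\rm d}=\dist(p,\Dual).
\end{equation*}

The \emph{dissipation} between two points is
$\D(s,s')=\ip{r'-r}{s'-s}$. By~\eqref{eq:vars},
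\begin{equation}\label{eq:diss}
\D(s,s')=\|r'-r\|^2+\ip{p'-p}{a'-a}+\ip{q'-q}{b'-b},
\end{equation}
and all three terms are nonnegative. In particular $\|u'-u\|\le\|s'-s\|$, and
any two trajectories of~\eqref{eq:drs} satisfy
\begin{equation}\label{eq:fejer}
\|s'_{k+1}-s_{k+1}\|^2\le\|s'_k-s_k\|^2-\vartheta\,\D(s_k,s'_k).
\end{equation}
Hence $\|r_k\|$ is nonincreasing. With $\D(s)=\D(s,\Pi s)$, we also have
\begin{equation}\label{eq:basic}
\|r\|^2\le\D(s)\le\|r\|\delta,\qquad
\vartheta\,\D(s_k)\le\delta_k^2-\delta_{k+1}^2 .
\end{equation}

\begin{lemma}\label{le:split}
For every $s$,
$e_{\rm p}^2+e_{\rm d}^2\le\delta^2\le e_{\rm p}^2+e_{\rm d}^2+8\D(s)$.
\end{lemma}
\begin{IEEEproof}
For the first inequality, write $\Pi s=a^\star+p^\star$ and use
$\ip{a-a^\star}{p-p^\star}\ge0$. For the second, let
$v=\Pi_{\Pri}a+\Pi_{\Dual}p\in\Fix$. Then
$\delta^2\le\|s-v\|^2=e_{\rm p}^2+e_{\rm d}^2+2c$, where
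$0\le c\le\ip{r}{s-v}$ by~\eqref{eq:diss}. Also
$\|v-\Pi s\|^2\le\|s-v\|^2-\delta^2\le2c$. Thus
$c\le\D(s)+\|r\|\sqrt{2c}\le2\D(s)+c/2$, so $c\le4\D(s)$.
\end{IEEEproof}

The next lemma uses convexity beyond monotonicity. It involves the
Douglas-Rachford envelope~\cite{patrinos},
\begin{equation*}
E(s)=\varphi(a)+\psi(b)-\ip pr+\tfrac12\|r\|^2 .
\end{equation*}

\begin{lemma}\label{le:trap}
For all $s$ and $s'$,
\begin{equation*}
\bigl|2E(s')-2E(s)-\ip{r+r'}{u'-u}\bigr|\le\D(s,s').
\end{equation*}
\end{lemma}
\begin{IEEEproof}
By convexity,
\begin{multline*}
G(s,s')=\varphi(a')-\varphi(a)-\ip p{a'-a}\\
+\psi(b')-\psi(b)-\ip q{b'-b}\ge0,
\end{multline*}
and $G(s,s')+G(s',s)\le\D(s,s')$ by~\eqref{eq:diss}. Substituting $q=r-p$ and
$b=a-r$ gives
\begin{multline*}
\ip{p+p'}{a'-a}+\ip{q+q'}{b'-b}=\ip{r+r'}{u'-u}\\
+2\ip{p'}{r'}-2\ip pr-\|r'\|^2+\|r\|^2 .
\end{multline*}
So the expression inside the absolute value is $G(s,s')-G(s',s)$.
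\end{IEEEproof}

\subsection{Equipartition for Douglas-Rachford splitting}

Fix a radius $R\in(0,\infty]$. All suprema below are over points with
$0<\delta\le R$. The \emph{error bound constant} is
\begin{equation*}
S=\sup_s\ \delta(s)/\|r(s)\|\ \ge1 .
\end{equation*}
It is finite, for example, if $R<\infty$ and both functions are piecewise
linear-quadratic~\cite{pena}. This covers linear and quadratic programs and the
LASSO. For a trajectory of~\eqref{eq:drs}, define
\begin{equation*}
\Sigma=\sum_{k\ge0}\delta_k^2,\quad
\Sigma_{\rm p}=\sum_{k\ge0}e_{\rm p}(s_k)^2,\quad
\Sigma_{\rm d}=\sum_{k\ge0}e_{\rm d}(s_k)^2 .
\end{equation*}
By~\eqref{eq:basic}, $\Sigma\le S^2\delta_0^2/\vartheta$, and all three sums
can be of this order. Our main result says that they agree to order $S$.

\begin{theorem}\label{th:equi}
If Assumption~\ref{as:convex} holds and $S<\infty$, then every trajectory with
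$\delta_0\le R$ satisfies
\begin{equation*}
\bigl|\Sigma_{\rm p}-\tfrac12\Sigma\bigr|+
\bigl|\Sigma_{\rm d}-\tfrac12\Sigma\bigr|\lesssim S\,\delta_0^2 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:equi}.
\end{IEEEproof}

The proof splits the trajectory at a frequency of order $1/S$. The error bound
shows that the slow part stays close to $\Fix$. Lemma~\ref{le:trap}, summed at
every time lag, shows that the fast part is shared equally by $a_k$ and $p_k$.

\begin{remark}
The theorem holds for every penalty. In a run with $\Sigma\gg S\delta_0^2$,
balanced primal and dual errors are therefore no evidence that the penalty is
well chosen.
\end{remark}

\subsection{Linear convergence rate of ADMM}

Define the \emph{convergence time} $T=\sup_{s_0}\Sigma/\delta_0^2$, and define
$T_{\rm p}$ and $T_{\rm d}$ likewise from $\Sigma_{\rm p}$ and
$\Sigma_{\rm d}$. Since $(k+1)\delta_k^2\le T\delta_0^2$, we have
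\begin{equation*}
\delta_k\le2^{-\lfloor k/(4T)\rfloor}\delta_0 .
\end{equation*}
Conversely, if $K$ iterations always halve $\delta$, then $T\le4K/3$. So $T$ is
the halving time up to absolute constants.

\begin{theorem}\label{th:rate}
Under Assumption~\ref{as:convex}, $T\ge S/(6\theta)$. If $S<\infty$, then
$T=2T_{\rm p}+O(S)=2T_{\rm d}+O(S)$, and hence
\begin{equation*}
T\asymp S+\min\{T_{\rm p},T_{\rm d}\}.
\end{equation*}
In particular, if \emph{one} of the two inequalities
\begin{equation}\label{eq:onesided}
e_{\rm p}^2\le K\,\D(s),\qquad e_{\rm d}^2\le K\,\D(s)
\end{equation}
holds for all $s$ with $\delta\le R$, then $T\le2K/\vartheta+O(S)$.
\end{theorem}
\begin{IEEEproof}
Since $\|r_k\|\le\|r_0\|$, we have $\delta_k\ge\delta_0-2\theta k\|r_0\|$.
Comparison with an integral gives $\Sigma\ge\delta_0^3/(6\theta\|r_0\|)$, which
is the first claim. The next two follow by taking suprema in
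Theorem~\ref{th:equi} and using $T\ge T_{\rm p},T_{\rm d}$. Finally,
\eqref{eq:basic} and~\eqref{eq:onesided} bound $T_{\rm p}$ or $T_{\rm d}$ by
$K/\vartheta$.
\end{IEEEproof}

To get $T\lesssim1+K$ from the one-step estimate~\eqref{eq:basic}, one needs
\emph{both} inequalities in~\eqref{eq:onesided}. A first application shows that
growth of the whole dual objective can indeed replace the rank condition, as
was intended in~\cite{source}.

\begin{corollary}\label{co:smooth}
Let $\varphi=\gamma h_1$ and $\psi=\gamma h_2$ with $h_1,h_2$ closed, convex
and proper. If $\nabla h_1$ is $\hat\beta$-Lipschitz, and $h_1+h_2$ attains its
minimum and has quadratic growth with constant $\hat\alpha$, then
$T\lesssim1+\gamma\hat\beta+1/(\gamma\hat\alpha)$.
\end{corollary}
\begin{IEEEproof}
Write $\Pi s=a^\star+p^\star$. Cocoercivity and~\eqref{eq:diss} give
$e_{\rm d}^2\le\|p-p^\star\|^2\le\gamma\hat\beta\,\D(s)$. Growth, smoothness
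and convexity give
\begin{equation*}
\tfrac{\gamma\hat\alpha}2\dist(b,\Pri)^2
\le\ip r{b-a^\star}+\tfrac{\gamma\hat\beta}2\|r\|^2 .
\end{equation*}
Here $\|b-a^\star\|\le\delta$ and $e_{\rm p}\le\|r\|+\dist(b,\Pri)$. By
Lemma~\ref{le:split},
\begin{equation*}
\delta^2\le\Bigl(10+\gamma\hat\beta+\frac4{\gamma\hat\alpha}\Bigr)\|r\|\delta
+\frac{2\hat\beta}{\hat\alpha}\|r\|^2 .
\end{equation*}
So $S\lesssim1+\gamma\hat\beta+1/(\gamma\hat\alpha)$, and
Theorem~\ref{th:rate} applies.
\end{IEEEproof}

\subsection{Tightness of the bound}

\begin{example}\label{ex:prox}
Let $\varphi=0$ and $\psi(x)=\epsilon x^2/2$ on $\mathbb R$. Then
$S=1+1/\epsilon$ and $p=0$ at every point. So $\Sigma_{\rm d}=0$, whereas
$\Sigma\gtrsim S\delta_0^2$. The error term of Theorem~\ref{th:equi} has
optimal order.
\end{example}

\begin{example}\label{ex:lines}
Let $\varphi$ and $\psi$ be the indicators of two lines through the origin of
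$\mathbb R^2$ at angle $\alpha$, with $\sin^2\alpha=1/K$. Then
$\D(s)=\|r\|^2=\delta^2/K$, so $S=\sqrt K$ and $T=K/\vartheta$. The direct sum
with Example~\ref{ex:prox} shows that the bound $T\lesssim S+K$ is attained for
all $1<K\le S^2$.
\end{example}

\begin{example}
Replace $\partial\varphi$ by $0$, and $\partial\psi$ by $\epsilon$ times the
rotation of $\mathbb R^2$ through a right angle. Both operators are maximal
monotone. Again $p=0$, but now $\D(s)=\|r\|^2=\delta^2/S^2$ with
$S^2=1+\epsilon^{-2}$. Thus $T_{\rm d}=0$ and $T=S^2/\vartheta$, so
Theorems~\ref{th:equi} and~\ref{th:rate} fail for monotone operators.
\end{example}

\subsection{Convergence rate over weighted graphs}\label{sec:net}

Take $\varphi,\psi$ as in Proposition~\ref{pr:equiv}, and $R=\infty$. Let
$T^\star$ be the supremum of $T$ over all dimensions $N$ and all costs that
satisfy Assumption~\ref{as:cost} with given $\beta=(\beta_1,\dots,\beta_n)$ and
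$\mu$.

\begin{theorem}\label{th:net}
For every weighted hybrid graph and every $\gamma>0$,
\begin{equation*}
\chi+\frac{\Lambda(\beta)}\gamma+\frac{\gamma W}\mu
\ \lesssim\ T^\star\ \lesssim\
\Lambda\Bigl(d+\frac\beta\gamma\Bigr)+\frac{\gamma W}\mu .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:net}.
\end{IEEEproof}

The proof establishes the dual inequality in~\eqref{eq:onesided} and bounds
$S$. Without equipartition, the same estimates would involve the product of the
two terms on the right.

\begin{corollary}\label{co:match}
Let $\bar\beta=\sum_i\beta_i$.
\begin{enumerate}
\item The two sides of Theorem~\ref{th:net} agree within a factor $O(1/\eta)$,
where $\eta=\sum_i\min\{d_i/W,\beta_i/\bar\beta\}$.
\item On every weighted hybrid graph, the worst case over all $\beta$ with a
given sum $\bar\beta$ satisfies
\begin{equation*}
\sup_\beta T^\star\asymp\chi+\frac{\varrho\bar\beta}\gamma+\frac{\gamma W}\mu .
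\end{equation*}
At the best penalty, this has order $\chi+\sqrt{\varrho W\bar\beta/\mu}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Put $h=\beta/\gamma$ and $H=\bar\beta/\gamma$. Let $c_d,c_h$ be the means of
$v\in\mathbb R^n$ with weights $d$ and $h$. Then
\begin{equation*}
\Var_{d+h}(v)=\Var_d(v)+\Var_h(v)+\tfrac{WH}{W+H}(c_d-c_h)^2 .
\end{equation*}
Summing $(c_d-c_h)^2\le2(v_i-c_d)^2+2(v_i-c_h)^2$ with weights
$\min\{d_i/W,h_i/H\}$ gives
$\eta(c_d-c_h)^2\le2\Var_d(v)/W+2\Var_h(v)/H$. So
$\Lambda(d+h)\le3(\chi+\Lambda(h))/\eta$, which proves the first claim.

Since $(v_i-c_d)^2\le\varrho\,v^\tp Lv$, we have
$\Lambda(d+h)\le\chi+\varrho H$. Conversely, placing at least $\bar\beta/3$ on
each of two nodes that attain $\varrho$ gives
$\Lambda(\beta)\ge\varrho\bar\beta/6$.
\end{IEEEproof}

With equal degrees and equal $\beta_i$, we have $\eta=1$. The best penalty then
gives $T^\star\asymp\chi+\sqrt{\kappa\chi}$, where $\kappa=\bar\beta/\mu$
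involves only the growth of the sum.

\section{Design of edge weights}

Let the physical network be a connected graph with distances $\ell_{ij}$,
diameter $\Delta$, and root mean square distance
$\sigma=(n^{-2}\sum_{i,j}\ell_{ij}^2)^{1/2}\le\Delta$. Call a group
\emph{admissible} if it lies in the closed neighborhood of some node. This
includes the groups with virtual fusion centers used in~\cite{source}.

Let $P_{ij}$ be a uniformly random shortest path from $i$ to $j$. For
$t\in\{0,1\}$, make each edge $e$ a group, and give both of its links the
weight
\begin{equation*}
w_e^{(t)}=\sum_{i<j}\ell_{ij}^{\,t}\,\Pr(e\in P_{ij}).
\end{equation*}
For $t=0$ this is edge betweenness centrality.

\begin{theorem}\label{th:design}
Let $\beta_i=\beta_0$ for all $i$, $\kappa=n\beta_0/\mu$, and
$\gamma_0=\sqrt{\beta_0\mu/n^3}$.
\begin{enumerate}
\item The weights $w^{(0)}$ with $\gamma=\gamma_0$ give
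$T^\star\lesssim\Delta^2+\Delta\sqrt\kappa$.
\item The weights $w^{(1)}$ with $\gamma=\gamma_0/\sigma$ give
$T^\star\lesssim\Delta^2+\sigma\sqrt\kappa$.
\item Every choice of admissible groups, weights and penalty has
\begin{equation*}
T^\star\gtrsim\frac{\Delta^2}{\log^2n}+\frac{\sigma\sqrt\kappa}{\log n}.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:design}.
\end{IEEEproof}

The first bound agrees with the experiments of~\cite{source}, in which
iteration counts under betweenness weights hardly changed as the clusters grew.
The other two show that, once weights are chosen well, groups gain at most a
factor $O(\log^2n)$. Groups, however, cannot replace weights.

\begin{example}
Join the centers of two equal stars by a path of length three. Betweenness
weights give $T^\star\lesssim\sqrt\kappa$. Now take any distinct admissible
groups with unit weights. Only $O(1)$ of them cross the middle edge, and all
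$d_i\ge1$. Testing with the vector that is $1$ on one side and $0$ on the other
gives $\chi\gtrsim n$ and $\Lambda(\beta)\gtrsim n\beta_0$. Since $W\ge n$,
Theorem~\ref{th:net} yields $T^\star\gtrsim n+\sqrt{n\kappa}$ for every
$\gamma$.
\end{example}

\section{Conclusions and discussion}

On convex problems, ADMM divides its accumulated error equally between the
primal and the dual variables, up to a term of the order of the error bound
constant. Control of either variable therefore suffices for a linear rate. On
networks, this leads to two-sided bounds and to nearly optimal explicit
weights.

The results concern uniform convergence in the norm of the DRS variable, and
their constants are not optimized. The lower bounds $\chi$ and
$\Delta^2/\log^2n$ come from flat directions, which Assumption~\ref{as:cost}
allows, and are not claimed for strongly convex local costs. We leave open the
case $\theta=1$, and the exact order of $T^\star$ for a fixed $\beta$ when
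$\eta$ is small.

\appendices

\section{Proof of Theorem~\ref{th:equi}}\label{ap:equi}

The case $\delta_0=0$ is trivial. Replacing $\varphi$ by
$\varphi(\delta_0\,\cdot)/\delta_0^2$, $\psi$ likewise, and $s_0$ by
$s_0/\delta_0$, we may assume $\delta_0=1$. Let $o=\Pi s_0$, and let
$\mathbb B$ be the closed unit ball around $o$. It contains all iterates, and
$\delta\le S\|r\|$ on it.

Extend the trajectory by $s_k=o$ for $k<0$. This does not change $\Sigma$,
$\Sigma_{\rm p}$ or $\Sigma_{\rm d}$, which are finite. Sums over $k$ now run
over $\mathbb Z$, and $\|x\|_2^2=\sum_k\|x_k\|^2$ for a sequence $x$. The
increments are
\begin{equation}\label{eq:incr}
\xi_k=s_{k+1}-s_k=-2\theta r_k+1_{\{k=-1\}}(s_0-o).
\end{equation}

\textbf{Step 1: dissipation at every lag.}
By~\eqref{eq:fejer}, $\sum_k\D(o,s_k)\le1/\vartheta$. Hence $\|r\|_2$ and
$\|\xi\|_2$ are $O(1)$. For $\ell\ge0$, apply~\eqref{eq:fejer} also to the
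trajectories that start at $s_0$ and $s_\ell$, with $\|s_\ell-s_0\|\le2$.
Together, these bounds give
\begin{equation}\label{eq:lag}
\sum_k\D(s_k,s_{k+\ell})\le5/\vartheta .
\end{equation}

\textbf{Step 2: equipartition of increments.}
For $\ell\ge0$, let
\begin{align*}
\Gamma(\ell)&=\sum_k\bigl(\|a_{k+\ell}-a_k\|^2-\|p_{k+\ell}-p_k\|^2\bigr)\\
&=\sum_k\ip{s_{k+\ell}-s_k}{u_{k+\ell}-u_k}.
\end{align*}
We claim that
\begin{equation}\label{eq:Gamma}
|\Gamma(\ell)|\lesssim\ell .
\end{equation}
Put $\xi'_k=u_{k+1}-u_k$ and $c(i)=\sum_k\ip{\xi_k}{\xi'_{k+i}}$. Since
$\|\xi'_k\|\le\|\xi_k\|$, these series converge absolutely and $c(i)=O(1)$. We
have $\Gamma(\ell)=\sum_{|i|<\ell}(\ell-|i|)c(i)$, and therefore
\begin{multline}\label{eq:dGamma}
\Gamma(\ell+1)-\Gamma(\ell)=\sum_{|i|\le\ell}c(i)\\
=c(\ell)+\sum_k\ip{\xi_k+\xi_{k+\ell}}{u_{k+\ell}-u_k}.
\end{multline}
Lemma~\ref{le:trap} for the pair $(o,s_k)$ gives $|E(s_k)-E(o)|\le\|r_k\|$,
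which tends to zero as $k\to\pm\infty$. So the telescoping series
$\sum_k(E(s_{k+\ell})-E(s_k))$ has sum zero. Summing Lemma~\ref{le:trap} over
the pairs $(s_k,s_{k+\ell})$ and using~\eqref{eq:lag}, we get
\begin{equation*}
\Bigl|\sum_k\ip{r_k+r_{k+\ell}}{u_{k+\ell}-u_k}\Bigr|\le5/\vartheta .
\end{equation*}
By~\eqref{eq:incr} and $\|u_{k+\ell}-u_k\|\le2$, the last sum
in~\eqref{eq:dGamma} is at most $10\theta/\vartheta+4$ in absolute value. As
$\Gamma(0)=0$, this proves~\eqref{eq:Gamma}.

\textbf{Step 3: a low-pass filter.}
Let $\tau=\lceil2\pi S/\theta\rceil$, so $\tau\asymp S$. Consider the function
on $[-\pi,\pi]$ that equals $\cos\tau\omega$ for $|\omega|\le\pi/(2\tau)$ and
vanishes elsewhere. Let $\zeta_j$ be its Fourier coefficients, scaled so that
$\rho_j=\zeta_j^2$ sums to one. Then $\rho$ is a symmetric probability
distribution on $\mathbb Z$. Its Fourier transform is a multiple of the
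convolution of that function with itself, so it vanishes for
$\pi/\tau<|\omega|\le\pi$. It is also bounded by one. Parseval's identity,
applied to the derivative of the function and to $\rho$, gives
\begin{equation*}
\sum_jj^2\rho_j=\tau^2,\qquad\sum_j\rho_j^2\le1/\tau .
\end{equation*}

Let $J,J'$ be independent with law $\rho$. For bounded sequences $x,y$, define
$\bar x_k=\E x_{k+J}$ and
\begin{align*}
\cov_k(x,y)&=\E\ip{x_{k+J}-\bar x_k}{y_{k+J}-\bar y_k}\\
&=\tfrac12\E\ip{x_{k+J}-x_{k+J'}}{y_{k+J}-y_{k+J'}}.
\end{align*}
Put $\osc(x)=\sum_k\cov_k(x,x)$ and $\varepsilon_k=\cov_k(r,s)$.
By~\eqref{eq:diss} and~\eqref{eq:lag},
\begin{equation}\label{eq:eps}
0\le\cov_k(a,p)\le\varepsilon_k,\qquad\sum_k\varepsilon_k=O(1).
\end{equation}
Thus $\osc(a)+\osc(p)\le\osc(s)\le\tau^2\|\xi\|_2^2<\infty$.
By~\eqref{eq:Gamma}, $\osc(a)-\osc(p)=\frac12\E\,\Gamma(|J-J'|)=O(\tau)$. Hence
\begin{equation}\label{eq:half}
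\max\{\osc(a),\osc(p)\}\le\tfrac12\osc(s)+O(S).
\end{equation}

\textbf{Step 4: the projections move slowly.}
Let $v_k=\Pi s_k$ and $y_k=\Pi\bar s_k$. Both lie in $\Fix\cap\mathbb B$. We
claim that, for $\ell\ge0$,
\begin{equation}\label{eq:slow}
\sum_k\|y_{k+\ell}-y_k\|^2\le4\ell,\quad
\sum_k\|v_{k+\ell}-v_k\|^2\le4\ell .
\end{equation}
For $v\in\Fix\cap\mathbb B$, the sequence
\begin{equation}\label{eq:phi}
\phi_k(v)=\|s_k-v\|^2+3\cdot1_{\{k<0\}}
\end{equation}
lies in $[0,4]$ and is nonincreasing. This follows from~\eqref{eq:fejer} and
$\|s_0-v\|^2\le\|o-v\|^2+3$. The same holds for
$\bar\phi_k(v)=\E\phi_{k+J}(v)$, which differs from $\|\bar s_k-v\|^2$ by a
number independent of $v$. The projection inequality now gives
\begin{equation*}
\|y_{k+\ell}-y_k\|^2+\bar\phi_{k+\ell}(y_{k+\ell})
\le\bar\phi_{k+\ell}(y_k)\le\bar\phi_k(y_k).
\end{equation*}
Summing over $k$ proves the first bound. The same argument with $J=0$ proves
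the second.

\textbf{Step 5: the averages are nearly optimal.}
Let $Y^2=\sum_k\delta(\bar s_k)^2$. By convexity of $\delta^2$, we have
$Y^2\le\Sigma<\infty$. We claim that
\begin{equation}\label{eq:Y}
Y^2\lesssim S .
\end{equation}
Fix $k$. The map $r$ is monotone and continuous, so by Minty's theorem there is
a $z$ with $z+Sr(z)=\bar s_k$. Resolvents are nonexpansive, so
$z\in\mathbb B$. Monotonicity gives
\begin{align*}
0&\le\E\ip{r_{k+J}-r(z)}{s_{k+J}-z}\\
&=\varepsilon_k+S\ip{\bar r_k-r(z)}{r(z)}.
\end{align*}
It follows that $\|r(z)\|\le\|\bar r_k\|+\sqrt{\varepsilon_k/S}$. By the error
bound, $\delta(\bar s_k)\le\|\bar s_k-z\|+\delta(z)\le2S\|r(z)\|$.
With~\eqref{eq:eps}, this yields
\begin{equation}\label{eq:Y1}
Y\le2S\|\bar r\|_2+O(\sqrt S).
\end{equation}

The Fourier transform of $\bar\xi$ is supported on $|\omega|\le\pi/\tau$, where
$|\sum_{j=0}^{\tau-1}e^{\mathrm ij\omega}|\ge2\tau/\pi$. Also
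$\sum_{j=0}^{\tau-1}\bar\xi_{k+j}=\bar s_{k+\tau}-\bar s_k$. By Parseval's
identity and~\eqref{eq:slow},
\begin{equation*}
\frac{2\tau}\pi\|\bar\xi\|_2
\le\Bigl(\sum_k\|\bar s_{k+\tau}-\bar s_k\|^2\Bigr)^{1/2}\le2Y+2\sqrt\tau .
\end{equation*}
By~\eqref{eq:incr}, $2\theta\|\bar r\|_2\le\|\bar\xi\|_2+\tau^{-1/2}$. The
choice of $\tau$ now gives
\begin{equation*}
2S\|\bar r\|_2\le\frac S\theta\Bigl(\frac{\pi Y}\tau
+\frac{\pi+1}{\sqrt\tau}\Bigr)\le\frac Y2+\sqrt\tau .
\end{equation*}
Inserting this into~\eqref{eq:Y1} proves~\eqref{eq:Y}.

\textbf{Step 6: the oscillation does not exceed the error.}
We claim that
\begin{equation}\label{eq:osc}
\osc(s)\le\Sigma+O(S).
\end{equation}
This is immediate if $\Fix$ is a single point. In general, define for
$i\in\mathbb Z$
\begin{equation*}
H(i)=\sum_k\|s_{k+i}-v_k\|^2-3i,\quad
X_i^2=\sum_k\|\bar s_{k+i}-v_k\|^2 .
\end{equation*}
By~\eqref{eq:slow}, the sum in $H(i)$ is at most $2\Sigma+8|i|$, so all
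quantities below are finite. We have $H(0)=\Sigma$, and $H$ is nonincreasing
because~\eqref{eq:phi} is. Since $\E J=0$,
\begin{equation*}
\E H(J+i)=\osc(s)+X_i^2-3i .
\end{equation*}
By~\eqref{eq:slow}, $|X_i-X_0|\le2\sqrt{|i|}$. Therefore
\begin{equation}\label{eq:EH}
|\E H(J+i)-\E H(J)|\le4X_0\sqrt{|i|}+7|i| .
\end{equation}
Let $\ell\ge0$ and $i=\ell+2\tau$. The difference $H(J-i)-H(J+i)$ is always
nonnegative. It is at least $H(-\ell)-H(0)$ when $|J|\le2\tau$, an event of
probability at least $3/4$. So~\eqref{eq:EH} gives
\begin{equation*}
H(-\ell)\le\Sigma+11X_0\sqrt{\ell+2\tau}+19(\ell+2\tau).
\end{equation*}
Using $H(J)\le H(-|J|)$, $\E|J|\le\tau$ and Jensen's inequality, we obtain
\begin{equation*}
\osc(s)+X_0^2=\E H(J)\le\Sigma+11X_0\sqrt{3\tau}+57\tau .
\end{equation*}
Since $11X_0\sqrt{3\tau}\le X_0^2+91\tau$, this proves~\eqref{eq:osc}.

\textbf{Step 7: conclusion.}
Write $y_k=a_k^\star+p_k^\star$ with $a_k^\star\in\Pri$ and
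$p_k^\star\in\Dual$. By monotonicity and~\eqref{eq:eps},
\begin{align*}
0&\le\E\ip{a_{k+J}-a_k^\star}{p_{k+J}-p_k^\star}\\
&\le\varepsilon_k+\ip{\bar a_k-a_k^\star}{\bar p_k-p_k^\star}.
\end{align*}
Hence $\|\bar a_k-a_k^\star\|^2+\|\bar p_k-p_k^\star\|^2
\le\delta(\bar s_k)^2+2\varepsilon_k$, and so
\begin{equation*}
\Sigma_{\rm p}\le\sum_k\E\|a_{k+J}-a_k^\star\|^2\le\osc(a)+Y^2+O(1).
\end{equation*}
By~\eqref{eq:half}, \eqref{eq:Y} and~\eqref{eq:osc},
$\Sigma_{\rm p}\le\Sigma/2+O(S)$. In the same way,
$\Sigma_{\rm d}\le\Sigma/2+O(S)$. Lemma~\ref{le:split} and~\eqref{eq:basic}
give $\Sigma_{\rm p}+\Sigma_{\rm d}\ge\Sigma-8/\vartheta$, which supplies the
two reverse inequalities. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:net}}\label{ap:net}

Here $p\in\partial\varphi(Ax)$ if and only if $A^\tp p=\nabla f(x)/\gamma$.
Every vector whose node entries sum to zero lies in the range of $L$, and hence
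in $A^\tp\V^\perp$. Applying this to the gradients at a minimizer of $F$ shows
that $\Fix\ne\emptyset$. The set $\Pri$ consists of the points
$A(x^\star,\dots,x^\star)$ with $x^\star\in\argmin F$. The set
$\Dual\subset\V^\perp$ is invariant under translation by
$\U^\perp\cap\V^\perp$.

\textbf{Upper bound.}
Let $M=\Lambda(d+\beta/\gamma)\ge1$ and $Q=\gamma W/\mu$. Fix $s$. Write
$a=Ax$ and $\Pi s=a^\star+p^\star$, with $a^\star=A(x^\star,\dots,x^\star)$.
Put $g_i=\nabla f_i(x_i)-\nabla f_i(x^\star)$ and $\hat p=p-p^\star$, so that
$A^\tp\hat p=g/\gamma$. By~\eqref{eq:diss} and cocoercivity,
\begin{equation}\label{eq:Dnet}
\D(s)-\|r\|^2=\sum_i\frac{\ip{g_i}{x_i-x^\star}}\gamma
\ge\sum_i\frac{\|g_i\|^2}{\gamma\beta_i}.
\end{equation}

We first bound the dual error. The invariance of $\Dual$ gives
$s-\Pi s\in\U+\V$. Since $a-a^\star\in\U$, also $\hat p\in\U+\V$. Hence
$y=\Pi_{\V^\perp}\hat p$ equals $\Pi_{\V^\perp}Av$ for some $v$, and
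$\|y\|^2=v^\tp Lv$. After subtracting a constant from $v$, we have
$\sum_i(d_i+\beta_i/\gamma)\|v_i\|^2\le M\|y\|^2$. By~\eqref{eq:resnet},
$\Pi_\V\hat p=\Pi_\V r$. The Cauchy-Schwarz inequality and~\eqref{eq:Dnet} give
\begin{equation*}
\|y\|^2=\frac{\ip gv}\gamma-\ip{\Pi_\V r}{Av}\le\sqrt{M\D(s)}\,\|y\| .
\end{equation*}
Therefore
\begin{equation}\label{eq:dualnet}
e_{\rm d}^2\le\|y\|^2+\|r\|^2\le2M\,\D(s).
\end{equation}

We next bound $S$. By~\eqref{eq:resnet}, $x^\tp Lx\le\|r\|^2$. So some
$c\in\mathbb R^N$ satisfies
$\sum_i(d_i+\beta_i/\gamma)\|x_i-c\|^2\le M\|r\|^2$. Smoothness, convexity and
cocoercivity give
\begin{align*}
&f_i(c)-f_i(x^\star)-\ip{\nabla f_i(x^\star)}{c-x^\star}\\
&\quad\le\ip{g_i}{x_i-x^\star}+\ip{g_i}{c-x_i}
+\tfrac{\beta_i}2\|c-x_i\|^2\\
&\quad\le\tfrac32\ip{g_i}{x_i-x^\star}+\beta_i\|c-x_i\|^2 .
\end{align*}
Summing over $i$ yields $F(c)-\min F\le\gamma(\frac32\D(s)+M\|r\|^2)$. By
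quadratic growth,
\begin{align*}
e_{\rm p}^2&\le2M\|r\|^2+2W\dist(c,\argmin F)^2\\
&\le(2M+6Q)\D(s)+4MQ\|r\|^2 .
\end{align*}
Lemma~\ref{le:split}, \eqref{eq:basic} and~\eqref{eq:dualnet} now give
\begin{equation*}
\delta^2\le(12M+6Q)\|r\|\delta+4MQ\|r\|^2 .
\end{equation*}
Hence $S\le13M+7Q$. Theorem~\ref{th:rate} with $K=2M$ proves the upper bound.

\textbf{Lower bound.}
We use three instances with $N=1$, each of which satisfies
Assumption~\ref{as:cost}. Recall that $T\gtrsim S$, and that any pair with
$p\in\partial\varphi(a)$ arises from $s=a+p$.

First let $f_i=0$. Then $\varphi$ and $\psi$ are indicators of subspaces, so
$\D(s,s^\star)=\|r\|^2$ for every $s^\star\in\Fix$. This gives
$\delta_{k+1}^2=\delta_k^2-\vartheta\|r_k\|^2$. Take $s_0=Av$, where $v$
attains $\chi$. Then $p_0=0$, $\|r_0\|^2=v^\tp Lv$ and
$\delta_0^2\ge e_{\rm p}(s_0)^2=\chi\|r_0\|^2$. Thus
$\delta_k^2\ge(1-\vartheta k/\chi)\delta_0^2$, and $T\ge\chi/(2\vartheta)$.

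Next let $f_i(x)=\beta_ix^2/2$. Let $v$ attain $\Lambda(\beta)$, with
$\sum_i\beta_iv_i=0$. Stationarity gives $\beta_iv_i=\Lambda(\beta)(Lv)_i$.
Take $a=Av$, $y=\Pi_{\V^\perp}a$ and $p=\Lambda(\beta)y/\gamma$. Then
$p\in\partial\varphi(a)$ and $r=y$. Here $\Dual=\U^\perp\cap\V^\perp$ is
orthogonal to $y$, so $e_{\rm d}=\|p\|$ and $S\ge\Lambda(\beta)/\gamma$.

Finally let $f_i(x)=\mu\beta_ix^2/(2\bar\beta)$, and take
$a=A\mathbf 1\in\V$. The entries of $\nabla f(\mathbf 1)/\gamma-d/Q$ sum to
zero, so this vector equals $A^\tp y$ for some $y\in\V^\perp$. Then
$p=a/Q+y$ lies in $\partial\varphi(a)$, and $r=a/Q$. Since $e_{\rm p}=\|a\|$,
we get $S\ge Q$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:design}}\label{ap:design}

\textbf{Upper bounds.}
We use the canonical path method~\cite{diaconis}. Let $v\in\mathbb R^n$ satisfy
$\sum_iv_i=0$, and let $Z_{ij}$ be the sum of the squared increments of $v$
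along $P_{ij}$. By~\eqref{eq:lap},
$2v^\tp Lv=\sum_{i<j}\ell_{ij}^{\,t}\,\E Z_{ij}$. Every node $k$ on $P_{ij}$
satisfies $(v_k-v_i)^2\le\ell_{ij}Z_{ij}$. Hence
\begin{equation*}
n\|v\|^2=\sum_{i<j}(v_i-v_j)^2\le2\Delta^{1-t}\,v^\tp Lv .
\end{equation*}
The edges of $P_{ij}$ have $2\ell_{ij}$ endpoints, counted with multiplicity.
So
\begin{align*}
\sum_kd_kv_k^2&\le\sum_{i<j}4\ell_{ij}^{1+t}
\bigl(v_i^2+\ell_{ij}\E Z_{ij}\bigr)\\
&\le4\Delta^{1+t}n\|v\|^2+8\Delta^2v^\tp Lv\le16\Delta^2v^\tp Lv .
\end{align*}
Thus $\Lambda(d+\beta/\gamma)\le16\Delta^2+2\Delta^{1-t}\beta_0/(n\gamma)$.
Moreover, $W=\sum_{i,j}\ell_{ij}^{1+t}$ is at most $n^2\Delta$ for $t=0$, and
equals $n^2\sigma^2$ for $t=1$. Inserting the stated penalties into
Theorem~\ref{th:net} proves the first two claims.

\textbf{Lower bound.}
By Bourgain's theorem~\cite{bourgain}, there are Euclidean vectors
$v_1,\dots,v_n$ with $\ell_{ij}/(C\log n)\le\|v_i-v_j\|\le\ell_{ij}$, where $C$
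is an absolute constant. In~\eqref{eq:lap}, take $c$ to be the vector of a node
whose closed neighborhood contains the group. This gives $v^\tp Lv\le W$. Also
\begin{equation*}
\Var_\beta(v)=\frac{\beta_0}{2n}\sum_{i,j}\|v_i-v_j\|^2
\gtrsim\frac{n\beta_0\sigma^2}{\log^2n}.
\end{equation*}
For every $\gamma$, Theorem~\ref{th:net} implies
\begin{equation}\label{eq:geo}
(T^\star)^2\gtrsim\Lambda(\beta)W/\mu ,
\end{equation}
and therefore $T^\star\gtrsim\sigma\sqrt\kappa/\log n$.

For the other term, we may assume $T^\star\le\Delta^2\le n^2$. Testing with the
$i$-th coordinate vector gives $\Lambda(\beta)\ge\beta_0/(2d_i)$.
By~\eqref{eq:geo} and $\mu\le n\beta_0$, it follows that $W/d_i\lesssim n^5$
for all $i$.

We finish with the polynomial argument of~\cite{chung}. The normalized
Laplacian $\hat L_{ij}=L_{ij}/\sqrt{d_id_j}$ has a simple eigenvalue $0$, with
unit eigenvector $(\sqrt{d_i/W})_i$. Its other eigenvalues lie in $[1/\chi,1]$.
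Let $k=\lceil\Delta/2\rceil-1$. A scaled Chebyshev polynomial $P$ of degree $k$
has $P(0)=1$ and $|P|\le2e^{-2k/\sqrt\chi}$ on $[1/\chi,1]$. Since the groups
are admissible, $\hat L_{ij}=0$ when $\ell_{ij}>2$. So $P(\hat L)_{ij}=0$ for a
pair with $\ell_{ij}=\Delta$, and
\begin{equation*}
\sqrt{d_id_j}/W\le2e^{-(\Delta-2)/\sqrt\chi}.
\end{equation*}
Hence $\Delta\lesssim\sqrt\chi\log n$, and
$T^\star\gtrsim\chi\gtrsim\Delta^2/\log^2n$. \hfill$\blacksquare$

\end{document}
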